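# Adaptive Projected Subgradient Learning Without Consensus Matrices: Minimax Losses, Convergence, and the Cost in Memory

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study online learning over arbitrary time-varying directed networks whose nodes receive non-negative, 1-Lipschitz convex costs with a common zero. We replace the consensus matrices of diffusion algorithms by a deterministic rule that needs no node labels and no knowledge of the network. With one vector and one scalar per message, the rule is exactly minimax optimal for every convex nondecreasing criterion of the local losses, on every network and finite horizon, in sufficiently high dimension. This remains true for inconsistent costs if the step size is tuned to known bounds on the solution and on the inconsistency. With $O(\log i)$ vectors per message at time $i$, the largest cost of any node at any node's estimate is also optimal within an absolute constant. If every node keeps reaching every other node, the estimates then converge to one point, without an interior-point condition. Finally, we prove that a deterministic subspace method in high dimension must store $\Omega(\log T/\log\log T)$ vectors to match our joint bound on losses and fluctuations over $T$ steps.

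**Index Terms—** adaptive projected subgradient method, consensus, diffusion networks, minimax optimality, memory lower bounds, adaptive filtering

## I. Introduction

In many sensing and filtering tasks, each node of a network observes a stream of convex constraints on a common parameter. Links appear and disappear, and a transmitter may not know who hears it. Cavalcante, Yamada, and Mulgrew [1] treated this situation by following a step of the adaptive projected subgradient method [2] with multiplication by a consensus matrix. For costs with a common minimizer and uniformly mixing matrices, they proved that the local excess costs and the disagreement tend to zero.

That result leaves open how well such a network can learn, and whether averaging is the right way to cooperate. It also does not give convergence of the estimates, which is obtained in [2]–[4] under interior-point conditions. Much more is known for fixed problems, through weighted averaging [5], [6] or the exchange of cutting planes [7]. On time-varying directed graphs, however, the time bounds for averaging can be exponential in the time that information needs to cross the network. This includes the recent bound in [8], which covers general smooth sums. For online costs, nearly optimal regret is known on fixed undirected graphs in terms of the spectral gap [9].

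Here we determine the achievable performance on each individual sequence of directed graphs. Suppose that the costs are non-negative, convex, and 1-Lipschitz, with a common zero of norm at most $R$. Our results are the following.

1. Along every path that information can follow, the squared local losses of the proposed algorithm sum to at most $R^2$. In high dimension, every finite array of losses with this property can be forced, in expectation, on every algorithm. Hence unlimited messages and advance knowledge of the network bring no worst-case gain in local losses over one vector and one scalar per message.
2. With $O(\log i)$ vectors per message, the network-wide error is optimal within a factor of eight. On a fixed graph of diameter $D$, its squares sum to at most $60DR^2$, whereas $DR^2$ is unavoidable. The estimates converge in norm to a common point under a connectivity condition that is also necessary for learning.
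3. Storage must grow. For deterministic subspace methods that keep a fixed number $r\ge3$ of vectors, in high dimension, the best constant in our joint bound on losses and fluctuations over $T$ steps at a single node is $T^{\Theta(1/r)}$.

Several ingredients have known origins. Our fusion step is the optimal averaging of quadratics [10], a relative of Haugazeau's method [11]. Data-dependent combination weights were used for a different purpose in [12]. For one node and linear prediction, Theorem 1(a) is the bound of Cesa-Bianchi, Long, and Warmuth [13]. The region of squared losses is Stanley's chain polytope [14], and geometrically spaced records are familiar from streaming algorithms [15]. The memory lower bounds in [16], [17] trade bits against oracle calls for a fixed problem, and they do not concern fluctuations.

Sect. II introduces the fusion step. Sect. III contains the problem, the algorithm, and the lower bounds. Sect. IV treats system identification. Longer proofs are in the appendices.

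## II. Basic Tools in Convex Analysis

Let $\mathcal H$ be a real Hilbert space, for example $\mathbb R^M$. A 1-Lipschitz convex function $\Theta:\mathcal H\to\mathbb R$ has at each $x$ a subgradient $\Theta'(x)$, which satisfies $\|\Theta'(x)\|\le1$ and
$$\Theta(x)+\langle y-x,\Theta'(x)\rangle\le\Theta(y)\qquad(y\in\mathcal H).\tag{1}$$

A *pair* $p=(x,s)$ consists of a point $x\in\mathcal H$ and a *score* $s\ge0$. It defines the quadratic $q_p(y):=\|y-x\|^2+s$. We order pairs by score and break ties by a fixed total order on $\mathcal H$, such as the lexicographic order on $\mathbb R^M$.

**Definition 1:** The *fusion* of a finite nonempty set $\mathcal P$ of pairs is $\bar p=(\bar x,\bar s)$, where $\bar x$ is the unique minimizer of $\max_{p\in\mathcal P}q_p$ and $\bar s$ is the minimum value.

**Lemma 1 (Properties of the fusion):**

P1) $\|\bar x-x\|^2\le\bar s-s$ for every $(x,s)\in\mathcal P$.

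P2) $q_{\bar p}$ is a convex combination of the functions $q_p$, $p\in\mathcal P$.

*Proof:* P1 restates $q_p(\bar x)\le\bar s$. Write $p=(x_p,s_p)$. By optimality, zero is a convex combination of the gradients of the active quadratics. Thus $\bar x=\sum_p\lambda_px_p$ for convex weights supported on $\{p:q_p(\bar x)=\bar s\}$. Expanding around $\bar x$ gives $\sum_p\lambda_pq_p(y)=\|y-\bar x\|^2+\bar s$. ∎

The weights are found by maximizing $\sum_p\lambda_p(s_p+\|x_p\|^2)-\|\sum_p\lambda_px_p\|^2$ over the simplex, a quadratic program in $|\mathcal P|$ variables.

## III. Proposed Scheme

### A. Problem formulation

The nodes are $\mathcal N=\{1,\dots,N\}$ and the times are $0\le i<T$, where $T\le\infty$. The directed edge set $\mathcal E[i]$ contains all self-loops and is otherwise arbitrary. We write $\mathcal N_k[i]:=\{l:(l,k)\in\mathcal E[i]\}$.

At time $i$, node $k$ holds an estimate $h_k[i]$. It then receives a 1-Lipschitz convex cost $\Theta_k[i]:\mathcal H\to[0,\infty)$ and incurs the *local loss*
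$$\ell_k[i]:=\Theta_k[i](h_k[i]).$$
Finally, it broadcasts a message and receives those of the nodes in $\mathcal N_k[i]$. Distances to closed convex sets are the main example of costs. Lipschitz costs in the setting of [1] take this form after subtracting their minimum values and scaling.

**Definition 2:** For $i<j$, write $(k,i)\prec(l,j)$ if there are nodes $k=k_i,k_{i+1},\dots,k_j=l$ with $(k_t,k_{t+1})\in\mathcal E[t]$ for $i\le t<j$. A *chain* is a set of events $(k,i)$ totally ordered by $\prec$. The *chain norm* of an array $a=(a_k[i])$ is given by
$$\|a\|_\prec^2:=\sup_{C\text{ chain}}\ \sum_{(k,i)\in C}a_k[i]^2 .$$

**Definition 3:** A time interval $[a,b)$ is *complete* if $(k,a)\prec(l,b)$ for all $k,l$. A partition of $[0,T)$ into consecutive intervals $I_m=[t_m,t_{m+1})$, $m\ge0$, is *admissible* if all intervals, except possibly a last one, are complete. The *greedy partition* takes each $t_{m+1}$ as small as possible.

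To measure global performance on an interval $I$, we compare all estimates with all costs and with each other:
$$E(I):=\sup_{k,l\in\mathcal N;\ i,j\in I}\max\big\{\Theta_l[j](h_k[i]),\ \|h_k[i]-h_l[j]\|\big\}.\tag{2}$$
In particular, for $i\in I$, the global cost $\sum_l\Theta_l[i]$ of [1] is at most $NE(I)$ at every node's estimate.

For $R>0$ and $V\ge0$, let $\mathcal C(R,V)$ be the class of cost sequences for which some $h^\star$ satisfies
$$\|h^\star\|\le R,\qquad \big\|(\Theta_k[i](h^\star))\big\|_\prec\le V.\tag{3}$$
The case $V=0$ is that of a common zero.

### B. Diffusion by fusion of quadratics

Each node attaches a score to its estimate. It also keeps a few earlier pairs, called *anchors*, whose scores are close to its own at various resolutions. Fix $\beta\ge2$. For $s>0$ and an integer $J\ge0$, define the thresholds
$$\mathcal T(s,J):=\big\{e^{n\beta^{-j}}:\ j=0,\dots,J-1,\ \ n\in\{\lfloor\beta^j\ln s\rfloor-1,\ \lfloor\beta^j\ln s\rfloor\}\big\},$$
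and let $\mathcal T(0,J):=\emptyset$.

**Algorithm 1:** Choose $\mu\in(0,1]$ and nondecreasing integers $J[i]\ge0$. Start with $h_k[0]=0$, $s_k[0]=0$, and $\mathcal A_k[0]=\emptyset$. At time $i$, every node $k$ does the following.

1. Compute
$$p^u_k[i]:=\big(h_k[i]-\mu\,\ell_k[i]\,\Theta'_k[i](h_k[i]),\ \ s_k[i]+\mu\,\ell_k[i]^2\big).$$
2. Broadcast $p^u_k[i]$ and $\mathcal A_k[i]$. Let $\mathcal P_k[i]$ consist of $(0,0)$ and all pairs broadcast by the nodes in $\mathcal N_k[i]$.
3. Let $(h_k[i+1],s_k[i+1])$ be the fusion of $\mathcal P_k[i]$.
4. For each $\tau\in\mathcal T(s_k[i+1],J[i])$, select the least pair of $\mathcal P_k[i]$ with score at least $\tau$, if there is one. The selected pairs form $\mathcal A_k[i+1]$.

A message has at most $2J[i]+1$ pairs. For $J\equiv0$, it is one vector and one scalar.

For costs in $\mathcal C(R,V)$, put
$$B^2:=\frac{R^2}{\mu}+\frac{V^2}{1-\mu}.$$
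We allow $\mu=1$ only if $V=0$, and then $B:=R$. The choice $\mu=R/(R+V)$ gives $B=R+V$. When $V=0$, this choice needs no knowledge of $R$.

**Lemma 2 (Scores):** For costs in $\mathcal C(R,V)$ and $h^\star$ as in (3),
$$s_k[j]\ge s_l[i]+\mu\,\ell_l[i]^2\quad\text{whenever }(l,i)\prec(k,j),\tag{4}$$
$$\|h_k[i]\|^2\le s_k[i],\qquad \|h_k[i]-h^\star\|^2+s_k[i]\le\mu B^2.\tag{5}$$

*Proof:* See Appendix I.

The next lemma takes the place of a spectral gap. If the scores barely change while information crosses the network, then all nodes come to share an anchor.

**Lemma 3 (Common anchor):** Let $a<b<c\le T$, and let $[a,b)$ be complete. Suppose that $s_k[i]\in[s_-,s_+]$ for all $k$ and $a\le i<c$, where $s_-\ge0$. Then there is $z\in\mathcal H$ such that
$$\|h_k[i]-z\|^2\le(1+\beta)(s_+-s_-)+\beta^{1-J[a]}s_+\qquad(k\in\mathcal N,\ b\le i<c).$$

*Proof:* See Appendix II.

**Theorem 1 (Learning without consensus matrices):** On any network, and for any costs in $\mathcal C(R,V)$, Algorithm 1 has the following properties.

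(a) *(Local losses)* For every choice of $J$, including $J\equiv0$, we have $\|\ell\|_\prec\le B$.

(b) *(Global losses, consensus, and fluctuations)* If $\sum_{i<T}\beta^{-J[i]}\le1/2$, then every admissible partition satisfies
$$\sum_mE(I_m)^2\le30\,\beta B^2.\tag{6}$$
For example, $\beta=2$ and $J[i]=\lceil2\log_2(i+3)\rceil$ give the bound $60B^2$ for every horizon.

(c) *(Convergence)* Suppose that $T=\infty$, that $J[i]\to\infty$ however slowly, and that the edges appearing infinitely often form a strongly connected graph. Then there is $\hat h\in\mathcal H$ such that $\|h_k[i]-\hat h\|\to0$ and $\Theta_k[i](\hat h)\to0$ for every $k$.

*Proof:* See Appendix III.

**Remark 1:** Property (c) fails for plain projections, even with one node. Project a nonzero point of $\mathbb R^2$ successively onto lines through the origin, where the $i$th line is the previous one rotated by $1/i$ and the point lies on the initial line. Since $\prod_i\cos(1/i)>0$ and $\sum_i1/i=\infty$, the iterates circle forever.

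### C. Limits of performance

By a *causal algorithm* we mean any rule in which $h_k[i]$ depends only on the entire graph sequence, an independent random seed, and the functions $\Theta_l[j]$ with $(l,j)\prec(k,i)$. Its messages and memory are unrestricted.

**Theorem 2 (Unavoidable losses):** Fix any network with $T<\infty$, and let $\dim\mathcal H\ge NT$.

(a) *(Local losses)* Let $a\ge0$ be an array with $\|a\|_\prec\le R+V$. There is a distribution on $\mathcal C(R,V)$ under which every causal algorithm has $\mathbb E\,\ell_k[i]\ge a_k[i]$ for all $k,i$.

(b) *(Global losses)* Let $(I_m)$ be the greedy partition, and let $a_m\ge0$ satisfy $\sum_ma_m^2\le R^2$. There is a distribution on $\mathcal C(R,0)$ under which every causal algorithm has
$$\mathbb E\max_{k,l}\Theta_l[i](h_k[i])\ge a_m\qquad\text{for all }m\text{ and all }i\in I_m.$$

*Proof:* See Appendix IV.

**Corollary 1 (Exact minimax value):** Under the assumptions of Theorem 2, let $F$ be a convex function of the loss array that is nondecreasing in each entry. Then
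$$\inf_{\text{causal algorithms}}\ \sup_{\mathcal C(R,V)}\mathbb E\,F(\ell)=\sup\{F(a):a\ge0,\ \|a\|_\prec\le R+V\}.$$
Algorithm 1 with $\mu=R/(R+V)$ attains this value for all such $F$ and all networks simultaneously.

*Proof:* Theorem 1(a) gives the upper bound. Theorem 2(a) and Jensen's inequality give $\mathbb EF(\ell)\ge F(\mathbb E\ell)\ge F(a)$. ∎

For $V=0$, $\mu=1$, and $\beta=2$, Theorems 1(b) and 2(b) match within the factor $\sqrt{60}<8$ on every network. On a fixed strongly connected graph of diameter $D$, with $1\le D\le T$, the greedy intervals have length $D$, except possibly the last. The minimax value of
$$\sum_i\max_{k,l}\Theta_l[i](h_k[i])^2\tag{7}$$
therefore lies between $DR^2$ and $60DR^2$.

The connectivity condition in Theorem 1(c) cannot be weakened. If it fails, then after some time a node $l$ never reaches some node $k$. From that time on, give $l$ the scalar cost $|h-R|$ or $|h+R|$, and let all other costs be zero. Node $k$ cannot distinguish the two cases.

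**Remark 2 (Comparison with averaging):** Consider relaxed projections, started at zero, followed by multiplication by a stochastic matrix with stationary distribution $\pi$. Let $\mathcal H=\mathbb R$, give node $l$ the cost $|h-R|$, and give the other nodes zero costs. The errors stay in $[-R,R]$, and their $\pi$-average decreases by at most $2\pi_lR$ per step. Hence (7) is at least $R^2/(16\pi_l)$ when $T=\infty$.

Some node has $\pi_l\le1/N$, even on the complete graph. The gap can also be exponential. If node $k$ gives equal weights to the nodes in $\{1,k,k+1\}\cap\mathcal N$, then $\pi_{k+1}=\pi_k/2$ for $2\le k\le N-2$, although $D<N$.

We now ask whether (6) can be achieved without a growing set of anchors. It suffices to consider $N=1$, where every partition is admissible, and the costs
$$\Theta[i](h)=|\langle g_i,h\rangle-d_i|,\qquad\|g_i\|\le1.\tag{8}$$

**Definition 4:** A *subspace method with $r$ vectors* is a deterministic algorithm that maintains subspaces $U[i]$ with
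$$U[0]=\{0\},\qquad h[i]\in U[i],\qquad\dim U[i]\le r,\qquad U[i+1]\subset U[i]+\operatorname{span}\{g_i\}.$$
Its choices may depend on the entire past in any way.

This class contains the normalized least-mean-square (NLMS) algorithm, affine projection algorithms of fixed order, and momentum methods, all started at zero. It also contains Algorithm 1, with $r=2\max_iJ[i]+1$.

**Theorem 3 (Cost in memory):** Let $N=1$, $T<\infty$, $\dim\mathcal H\ge3T$, $r\ge1$, and $\Gamma\ge1$. Suppose that a subspace method with $r$ vectors satisfies $\sum_mE(I_m)^2\le\Gamma^2$ for all partitions and all costs (8) in $\mathcal C(1,0)$. Then
$$T\le\big(3\Gamma^2(r+1)\big)^{100(r+2)}.$$

*Proof:* See Appendix V.

For constant $\Gamma$, this forces $r=\Omega(\log T/\log\log T)$, while Algorithm 1 uses $O(\log T)$ vectors. For fixed $r=2J+1\ge3$, Algorithm 1 with $\mu=1$ and $\beta=\max\{2,(2T)^{1/J}\}$ achieves $\Gamma^2=30\beta$. Thus the best $\Gamma$ grows as $T^{\Theta(1/r)}$.

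Theorem 3 concerns storage and the bound for *all* partitions. It is not a lower bound on the message length needed for (7) alone.

## IV. Application to Distributed System Identification

### A. Estimation problem

Node $k$ observes a nonzero regressor $u_k[i]\in\mathbb R^M$ and the measurement $d_k[i]=u_k[i]^Th^\star+v_k[i]$. We use
$$\Theta_k[i](h):=\frac{|u_k[i]^Th-d_k[i]|}{\|u_k[i]\|},$$
so that Step 1 of Algorithm 1 is the NLMS update. For $0<\mu<1$ and arbitrary regressors, noise, and topology, Theorem 1(a) gives
$$\|\ell\|_\prec^2\le\frac{\|h^\star\|^2}{\mu}+\frac1{1-\mu}\left\|\left(\frac{v_k[i]}{\|u_k[i]\|}\right)\right\|_\prec^2 .$$
The noise enters through its energy on the worst single chain, rather than its total energy over the nodes.

### B. Convergence analysis in the noise-free case

**Proposition 1:** Let $v_k[i]\equiv0$, $\mu=1$, and $T=\infty$.

(i) *(Monotone approximation in every node)* For all $k$ and $i$,
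$$\|h_k[i+1]-h^\star\|\le\min_{l\in\mathcal N_k[i]}\|h_l[i]-h^\star\|.$$

(ii) *(Rate)* Let $\beta=2$ and $J[i]\equiv J$. Suppose that every $I_m=[mD,(m+1)D)$ is complete and that, for some $\alpha>0$,
$$\max_{k\in\mathcal N,\ i\in I_m}\frac{(u_k[i]^Ty)^2}{\|u_k[i]\|^2}\ge\alpha\|y\|^2\qquad\text{for all }m\text{ and }y.$$
Then, for all $k$, all integers $n\ge0$, and $i\ge(3n+1)D$,
$$\|h_k[i]-h^\star\|^2\le\Big[(1+\alpha/21)^{-n}+14\cdot2^{-J}/\alpha\Big]\|h^\star\|^2 .$$

*Proof:* See Appendix VI.

Under the assumptions of (ii), every node reaches relative squared error $\varepsilon\le1/2$ in $O(D\alpha^{-1}\log(1/\varepsilon))$ steps, with $O(\log(1/(\alpha\varepsilon)))$ vectors per message. No single node needs persistently exciting data.

## V. Conclusion

For Lipschitz convex costs in high dimension, the causal order of the network determines the minimax local losses exactly, and fusing scored estimates attains them. For consistent costs, logarithmically many anchors also give global losses within a constant of the optimum, and they give convergence under recurrent connectivity. For deterministic subspace methods, nearly this much storage is necessary to bound losses and fluctuations together.

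The analysis assumes exact arithmetic and does not describe the steady state under stochastic noise. It remains open whether the factor $\log\log T$ can be removed, and whether randomization reduces the storage.

## Appendix I: Proof of Lemma 2

By P1, the score of a fusion is at least the score of each member. Hence $s_k[i+1]\ge s_l[i]+\mu\ell_l[i]^2$ for $l\in\mathcal N_k[i]$, and (4) follows by iteration. Applying P1 to $(0,0)$ gives the first inequality in (5).

Suppose that $\mu<1$, and put $\gamma:=\mu/(1-\mu)$. Write $\ell=\ell_l[i]$, $\theta=\Theta_l[i](h^\star)$, and $p=(h_l[i],s_l[i])$. By (1),
$$\begin{aligned}q_{p^u_l[i]}(h^\star)-q_p(h^\star)&\le-2\mu\ell(\ell-\theta)+\mu^2\ell^2+\mu\ell^2\\&=2\mu\ell\theta-\mu(1-\mu)\ell^2\le\gamma\theta^2.\end{aligned}\tag{9}$$
If $\mu=1$, then $\theta=0$, and (9) holds with $\gamma:=0$.

Let $Y_k[i]$ be the largest sum of $\Theta_l[j](h^\star)^2$ over a chain of events preceding $(k,i)$. Then $Y_k[i]\le V^2$, and
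$$Y_k[i+1]\ge Y_l[i]+\Theta_l[i](h^\star)^2\qquad(l\in\mathcal N_k[i]).$$

We claim that $q_p(h^\star)\le\|h^\star\|^2+\gamma Y_k[i]$ for $p=(h_k[i],s_k[i])$ and for all $p\in\mathcal A_k[i]$. This is clear at $i=0$. If it holds at time $i$, then (9) shows that every $p\in\mathcal P_k[i]$ satisfies $q_p(h^\star)\le\|h^\star\|^2+\gamma Y_k[i+1]$. The new anchors belong to $\mathcal P_k[i]$, and the fusion inherits the bound by P2. This proves the claim. Since $R^2+\gamma V^2=\mu B^2$, we obtain (5). ∎

## Appendix II: Proof of Lemma 3

If $J[a]=0$, $s_-=0$, or $s_+>e\,s_-$, the claimed upper bound is at least $s_+$. Then $z=0$ works by (5). Assume from now on that none of these cases occurs, so that $\lambda:=\ln(s_+/s_-)\in[0,1]$.

*A common threshold.* Let $j$ be the largest element of $\{0,\dots,J[a]-1\}$ with $\beta^{-j}\ge\lambda$. Then $\beta^{-j}\le\beta\lambda+\beta^{1-J[a]}$. Put
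$$n:=\lfloor\beta^j\ln s_-\rfloor,\qquad\tau:=e^{n\beta^{-j}}.$$
For every $s\in[s_-,s_+]$, we have $\lfloor\beta^j\ln s\rfloor\in\{n,n+1\}$. Thus $\tau\in\mathcal T(s,J[i])$ for all $i\ge a$. Moreover, $0<\tau\le s_-$. Since $s_-\lambda\le s_+-s_-$,
$$s_--\tau\le s_-\beta^{-j}\le\beta(s_+-s_-)+\beta^{1-J[a]}s_+.\tag{10}$$

*A pair that is never displaced.* Let $p^*=(z,s^*)$ be the least pair with score at least $\tau$ that is broadcast by any node at time $a$. It exists because every $p^u_k[a]$ has score at least $s_-$.

For fixed $k$, the pairs $p^u_k[i]$ are nondecreasing in the order on pairs. Indeed, neither fusion nor Step 1 lowers the score. If either leaves the score unchanged, it also leaves the point unchanged, by P1 and by the formula in Step 1, respectively. Hence $p_k^u[i]\ge p^*$ for all $i\ge a$.

Every anchor with positive score that is broadcast at time $i+1$ was broadcast by some node at time $i$. By induction, no pair broadcast at a time $i\ge a$ has score at least $\tau$ and is smaller than $p^*$.

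*Propagation.* Consequently, if $p^*\in\mathcal P_k[i]$ with $a\le i$ and $i+1<c$, then Step 4 puts $p^*$ in $\mathcal A_k[i+1]$. Since $[a,b)$ is complete, $p^*\in\mathcal P_k[b-1]$ for all $k$. The self-loops then give $p^*\in\mathcal P_k[i-1]$ for $b\le i<c$. By P1,
$$\|h_k[i]-z\|^2\le s_k[i]-s^*\le s_+-\tau .$$
Together with (10), this proves the lemma. ∎

## Appendix III: Proof of Theorem 1

*(Proof of part (a))* Let $C$ be a finite chain with last event $(k,i)$. Telescoping (4) and using (5), we get
$$\mu\sum_{(l,j)\in C}\ell_l[j]^2\le s_k[i+1]\le\mu B^2.$$

*(Proof of part (b))* Put $S_m:=\max_ks_k[t_m]$, interpreted as a limit if $t_m=\infty$, and $S_m:=0$ for $m\le0$. This sequence is nondecreasing and bounded by $\mu B^2$. If $I_m$ is complete, (4) shows that all scores from time $t_{m+1}$ onward are at least $S_m$. Therefore
$$\ell_l[j]^2\le\lambda_m^2:=(S_{m+1}-S_{m-1})/\mu\qquad(l\in\mathcal N,\ j\in I_m).\tag{11}$$

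For $m\ge1$, apply Lemma 3 with $(a,b,c)=(t_{m-1},t_m,t_{m+1})$ and $[s_-,s_+]=[S_{m-2},S_{m+1}]$. All estimates in $I_m$ then lie in a ball of radius $\rho_m$, where
$$\rho_m^2:=(1+\beta)(S_{m+1}-S_{m-2})+\beta^{1-J[t_{m-1}]}B^2.\tag{12}$$
For $m=0$, the same holds with $\rho_0^2:=(1+\beta)S_1$, by (5). Since the costs are 1-Lipschitz,
$$E(I_m)\le2\rho_m+\lambda_m.\tag{13}$$

Telescoping and using $\beta\ge2$, we obtain
$$\sum_m\lambda_m^2\le2B^2\le\beta B^2,\qquad\sum_m\rho_m^2\le\big(3(1+\beta)+\beta/2\big)B^2\le5\beta B^2.$$
Minkowski's inequality now gives $\sum_mE(I_m)^2\le(2\sqrt5+1)^2\beta B^2\le30\beta B^2$.

*(Proof of part (c))* The connectivity assumption provides a partition into infinitely many finite complete intervals. Let $S:=\lim_mS_m$. Apply Lemma 3 with $(a,b,c)=(t_{m-1},t_m,\infty)$ and $[s_-,s_+]=[S_{m-2},S]$. All estimates of all nodes from time $t_m$ onward lie in a ball of squared radius
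$$(1+\beta)(S-S_{m-2})+\beta^{1-J[t_{m-1}]}S,$$
which tends to zero. Hence the sequences $(h_k[i])_i$ are Cauchy and have a common limit $\hat h$. By (11), $\ell_k[i]\to0$. Finally, $\Theta_k[i](\hat h)\le\ell_k[i]+\|h_k[i]-\hat h\|\to0$. ∎

## Appendix IV: Proof of Theorem 2

Let $e_1,e_2,\dots$ be orthonormal vectors, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.

*(Proof of part (a))* For an event $\omega=(k,i)$, write $a_\omega=a_k[i]$. Let $y_\omega$ be the largest sum of $a_{\omega'}^2$ over a chain of events preceding $\omega$, and put
$$K_\omega:=[y_\omega,\ y_\omega+a_\omega^2)\subset[0,(R+V)^2].$$
If $\omega'\prec\omega$, then $K_{\omega'}$ lies to the left of $K_\omega$.

Every left endpoint is either zero or a right endpoint. The endpoints therefore cut $[0,\|a\|_\prec^2)$ into at most $NT$ cells $C_n$, and each $K_\omega$ is a union of cells. Define
$$g:=\sum_n\sigma_n|C_n|^{1/2}e_n,\qquad\Theta_\omega(h):=\|P_\omega(h-g)\|,$$
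where $P_\omega$ is the orthogonal projection onto $\operatorname{span}\{e_n:C_n\subset K_\omega\}$. Then $\|g\|\le R+V$ and $\|P_\omega g\|=a_\omega$. The point $h^\star:=Rg/(R+V)$ satisfies (3), because $\Theta_\omega(h^\star)=Va_\omega/(R+V)$.

The costs preceding $\omega$ do not involve the signs of the cells in $K_\omega$. Thus the estimate $h$ at $\omega$ is independent of the symmetric random vector $P_\omega g$, and
$$\mathbb E\,\Theta_\omega(h)=\tfrac12\mathbb E\big[\|P_\omega h-P_\omega g\|+\|P_\omega h+P_\omega g\|\big]\ge a_\omega .$$

*(Proof of part (b))* By minimality of $t_{m+1}$, there are nodes $l_m,k_m$ with $(l_m,t_m)\not\prec(k_m,t_{m+1}-1)$. The self-loops imply that $(l_m,j)\not\prec(k_m,i)$ for all $i,j\in I_m$.

Throughout $I_m$, give node $l_m$ the cost $|\langle e_{m+1},h\rangle-\sigma_{m+1}a_m|$, and give the other nodes zero costs. The vector $\sum_m\sigma_{m+1}a_me_{m+1}$ is a common zero of norm at most $R$. For $i\in I_m$, the estimate $h_{k_m}[i]$ is independent of $\sigma_{m+1}$. The same symmetry argument gives $\mathbb E\,\Theta_{l_m}[i](h_{k_m}[i])\ge a_m$. ∎

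## Appendix V: Proof of Theorem 3

We nest the rotating constraints of Remark 1 at $r+1$ scales. At each scale, the method must either pay in losses and fluctuations or devote one more dimension of its memory to recent data.

Set
$$L:=\lceil2\Gamma^2(r+1)\rceil,\quad\nu:=2^{10}L^2,\quad n:=2L\nu,\quad\eta:=\frac1{32Ln^4},\quad Q:=n\Big(1+\frac r{\eta^2}\Big).$$
For $1\le j\le r+1$, set
$$K_j:=(2Q)^{r+2-j},\qquad\rho_j^2:=\frac1{(r+1)K_j}.$$
Since $L\ge\max\{4,r\}$, we have $2Q\le2^{111}L^{30}\le L^{100}$. Also, $L\le3\Gamma^2(r+1)$. It therefore suffices to derive a contradiction from $T>(2Q)^{r+2}$. The method is deterministic, so we may construct the costs adaptively.

### A. Measuring the use of memory

Each regressor will have the form $g_i=(\zeta+f_i)/\sqrt2$, where $\zeta$ and $f_i$ are unit vectors and $f_i$ is orthogonal to all other directions in the construction. A vector $y=\sum_ic_ig_i$ then has unique coefficients $c_i=\sqrt2\langle y,f_i\rangle$, and $\|c\|\le\sqrt2\|y\|$.

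We work in the Euclidean space of coefficient vectors, with standard basis $(e_i)$ and $r$ additional coordinates $-r,\dots,-1$. Let $C[0]$ be the span of these additional coordinates. Inductively, choose a subspace
$$C[i+1]\subset C[i]+\operatorname{span}\{e_i\}$$
of dimension exactly $r$ that contains the coefficient vectors of $U[i+1]$.

Let $\Pi_i$ be the orthogonal projection onto $C[i]$, and let $Z_i$ be the projection onto the coordinates smaller than $i$. By construction,
$$Z_b\Pi_c=\Pi_b\Pi_c\qquad(b\le c).\tag{14}$$
We measure the memory devoted to $[a,b)$ by
$$w(a,b):=\sum_{a\le i<b}\|\Pi_be_i\|^2=r-\operatorname{tr}(Z_a\Pi_b)\in[0,r].$$

**Lemma 4:** Let $a\le b\le c$. Then $w(a,c)\ge w(a,b)$. If, for an integer $j\ge1$, we have $w(a,b)<j-\eta$ and $w(b,c)\ge j-1+\eta$, then $w(a,c)\ge w(a,b)+\eta^2$.

*Proof:* On $C[b]$, consider $G:=\Pi_bZ_a\Pi_b$ and $\Phi:=\Pi_b-\Pi_b\Pi_c\Pi_b$. Both operators lie between zero and the identity. We have $\operatorname{tr}G=r-w(a,b)$. By (14), $\operatorname{tr}\Phi=w(b,c)$ and
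$$r-w(a,c)=\|Z_a\Pi_b\Pi_c\|_F^2=\operatorname{tr}G-\operatorname{tr}(G\Phi),$$
where $\|\cdot\|_F$ is the Frobenius norm. Thus $w(a,c)-w(a,b)=\operatorname{tr}(G\Phi)\ge0$.

Under the additional hypotheses, $j\le r$. Let $\gamma_1\le\dots\le\gamma_r$ be the eigenvalues of $G$. In an eigenbasis of $G$, the diagonal entries of $\Phi$ lie in $[0,1]$ and sum to at least $j-1+\eta$. Hence
$$\operatorname{tr}(G\Phi)\ge\gamma_1+\dots+\gamma_{j-1}+\eta\gamma_j\ge\eta(\gamma_1+\dots+\gamma_j).$$
The last sum exceeds $\eta$, because
$$j-\eta>w(a,b)=\sum_{t=1}^r(1-\gamma_t)\ge j-(\gamma_1+\dots+\gamma_j).\qquad∎$$

### B. Construction of the costs

To *open a block of level $j$*, choose a plane orthogonal to all directions used so far, and fix orthonormal coordinates in it. With $\delta:=\pi/\nu$, put
$$\xi_t:=(\cos t\delta,\ \sin t\delta),\qquad\zeta_t:=(-\sin t\delta,\ \cos t\delta).$$
Declare the component of $h^\star$ in this plane to be $-\rho_j\xi_0$. The vector $h^\star$ has no components outside the planes of the blocks.

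The block supplies up to $n$ costs, numbered $t=0,\dots,n-1$. If cost $t$ is presented at time $i$, it is
$$\Theta[i](h):=|\langle g_i,h-h^\star\rangle|,\qquad g_i:=(\zeta_t+f_i)/\sqrt2,$$
where $f_i$ is a new orthogonal unit vector. Opening later blocks does not change this function. Each time step uses at most three new dimensions.

Procedure $\mathsf A_0$ does nothing. For $j\ge1$, procedure $\mathsf A_j$, called at time $a$, repeats the following *round* as long as the current time $b$ satisfies $w(a,b)<j-\eta$.

1. If this call has no block with an unused cost, open a new block of level $j$.
2. Present the next cost of the current block.
3. Call $\mathsf A_{j-1}$.

A finished round occupying $[b,c)$ is *heavy* if $\|\Pi_ce_b\|^2\ge2\eta$, and *light* otherwise. When its inner call returns, $w(b+1,c)\ge j-1-\eta$. A heavy round therefore has $w(b,c)\ge j-1+\eta$. By Lemma 4, each call of $\mathsf A_j$ has at most $r/\eta^2$ heavy rounds.

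### C. Blocks with only light rounds

**Lemma 5:** Suppose that all $n$ rounds of a block of level $j$ are finished and light. Then its time span contains disjoint intervals whose values of $E^2$ sum to at least $L\rho_j^2$.

*Proof:* Suppose not, and write $\rho=\rho_j$. Let $i_0<\dots<i_{n-1}$ be the times of the block's costs. Considering singletons, and then the whole span, gives
$$\sum_t\ell[i_t]^2<L\rho^2,\qquad\|h[i_{t+1}]-h[i_t]\|<\sqrt L\,\rho.\tag{15}$$

Let $x_t$ be the component of $h[i_t]-h^\star$ in the block's plane. Then $x_0=\rho\xi_0$. Since $h[i_t]$ and $h^\star$ are orthogonal to $f_{i_t}$, we also have $|\langle\zeta_t,x_t\rangle|=\sqrt2\,\ell[i_t]$.

Fix $t\le n-2$, and let $c$ be the coefficient vector of $h[i_{t+1}]-h[i_t]$. For $t'<t$, round $t'$ ends at time $b=i_{t'+1}\le i_t$, so $Z_bc\in C[b]$ by (14). This round is light, and thus
$$|c_{i_{t'}}|=|\langle\Pi_be_{i_{t'}},Z_bc\rangle|\le\sqrt{2\eta}\,\|c\|\le2\sqrt{\eta L}\,\rho .$$
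Only this block's regressors have components in its plane. Hence $x_{t+1}-x_t$ is a multiple of $\zeta_t$ plus a vector of norm at most $n\sqrt{2\eta L}\,\rho=\rho/(4n)$.

Put $y_t:=\langle\xi_t,x_t\rangle$. From $\xi_t\perp\zeta_t$ and $\xi_t=(\cos\delta)\xi_{t+1}-(\sin\delta)\zeta_{t+1}$, we obtain
$$(\cos\delta)\,y_{t+1}\ge y_t-\sqrt2\,\delta\,\ell[i_{t+1}]-\frac\rho{4n}.$$
By (15) and the Cauchy–Schwarz inequality, the subtracted terms sum over $t$ to at most
$$\delta\sqrt{2nL}\,\rho+\rho/4=(\pi/16+1/4)\rho<\rho/2.$$
Since $y_0=\rho$ and $0<\cos\delta\le1$, induction gives $y_t\ge\rho/2$ for all $t$.

Now $\xi_{m\nu}=(-1)^m\xi_0$. Therefore
$$\|h[i_{2m\nu}]-h[i_{(2m+1)\nu}]\|\ge\rho\qquad(m=0,\dots,L-1).$$
The corresponding $L$ time intervals are disjoint, and each has $E\ge\rho$. This contradicts our supposition. ∎

### D. Counting the blocks

Run $\mathsf A_{r+1}$ from time zero. Stop if, at some level $j$, it requests block number $K_j+1$. Until then, it presents at most
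$$n\sum_jK_j\le(2Q)^{r+2}<T$$
costs, and $\|h^\star\|^2\le\sum_jK_j\rho_j^2=1$. The procedure cannot return, because this would require $w\ge r+1-\eta>r$. Hence it is stopped at some level $j$.

Complete the sequence with zero costs. The result belongs to $\mathcal C(1,0)$, so the assumed bound $\Gamma^2$ applies.

Blocks of the same level have disjoint time spans. By Lemma 5, the number of level-$j$ blocks with $n$ finished light rounds is at most $\Gamma^2/(L\rho_j^2)\le K_j/2$.

Every other level-$j$ block, including the one just requested, contains a heavy round or is the last block of its call. Each call has at most $1+r/\eta^2$ such blocks. There are at most $nK_{j+1}$ calls of $\mathsf A_j$ if $j\le r$, and one call if $j=r+1$. In either case, these other blocks number at most $K_j/2$.

It follows that $K_j+1\le K_j$, a contradiction. ∎

## Appendix VI: Proof of Proposition 1

Put $R:=\|h^\star\|$; the case $R=0$ is trivial. Step 1 projects onto a hyperplane containing $h^\star$ and moves a distance $\ell_k[i]$. By Pythagoras' theorem, it preserves $q_p(h^\star)$. The pair $(0,0)$ has $q_p(h^\star)=R^2$, and by P2 the fusion preserves this common value. Hence
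$$\|h_k[i]-h^\star\|^2=R^2-s_k[i].$$
Part (i) now follows from (4).

For part (ii), use the notation of Appendix III and put $X_m:=R^2-S_m$. Apply the excitation assumption to $y=h_k[t_m]-h^\star$, where $k$ has the largest score at time $t_m$. This gives $\alpha X_{m+1}\le\alpha X_m\le E(I_m)^2$.

For $m\ge2$, (11) and (12) give $\lambda_m^2\le\rho_m^2/3$. By (13),
$$\alpha X_{m+1}\le7\rho_m^2=21(X_{m-2}-X_{m+1})+14\cdot2^{-J}R^2 .$$
With $\bar X:=14\cdot2^{-J}R^2/\alpha$, this reads
$$(1+\alpha/21)(X_{m+1}-\bar X)\le X_{m-2}-\bar X.$$
Thus $X_{3n}\le(1+\alpha/21)^{-n}R^2+\bar X$. Since $I_{3n}$ is complete, every node has squared error at most $X_{3n}$ from time $(3n+1)D$ onward. ∎

## References

[1] R. L. G. Cavalcante, I. Yamada, and B. Mulgrew, "An adaptive projected subgradient approach to learning in diffusion networks," *IEEE Trans. Signal Process.*, 2009.

[2] I. Yamada and N. Ogura, "Adaptive projected subgradient method for asymptotic minimization of sequence of nonnegative convex functions," *Numer. Funct. Anal. Optim.*, 2004.

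[3] R. L. G. Cavalcante, A. Rogers, N. R. Jennings, and I. Yamada, "Distributed asymptotic minimization of sequences of convex functions by a broadcast adaptive subgradient method," *IEEE J. Sel. Topics Signal Process.*, 2011.

[4] S. Chouvardas, K. Slavakis, and S. Theodoridis, "Adaptive robust distributed learning in diffusion sensor networks," *IEEE Trans. Signal Process.*, 2011.

[5] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, 2010.

[6] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, 2015.

[7] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Trans. Autom. Control*, 2014.

[8] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

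[9] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," in *Proc. COLT*, 2024.

[10] D. Drusvyatskiy, M. Fazel, and S. Roy, "An optimal first order method based on optimal quadratic averaging," *SIAM J. Optim.*, 2018.

[11] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Math. Oper. Res.*, 2001.

[12] N. Takahashi, I. Yamada, and A. H. Sayed, "Diffusion least-mean squares with adaptive combiners: Formulation and performance analysis," *IEEE Trans. Signal Process.*, 2010.

[13] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, 1996.

[14] R. P. Stanley, "Two poset polytopes," *Discrete Comput. Geom.*, 1986.

[15] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, 2002.

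[16] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. COLT*, 2022.

[17] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," in *Proc. FOCS*, 2024.
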